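\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\diag}{\mathrm{diag}}

\title{Short Proofs of Drift and Diffusion Identifiability\\ from Temporal Snapshots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The temporal marginals of a linear stochastic differential equation with additive noise need not determine its drift and diffusion. Guan et al.\ proved that ambiguous parameters exist exactly when the initial distribution is weakly auto-rotationally invariant, and that even then they form a null set. We give short, self-contained proofs of both statements. For the first, we divide the characteristic function by that of the centered Gaussian with the same second moment. The quotient is unaffected by the noise, and both directions follow from one formula for its evolution. For the second, we read off each eigenvector of the drift from a rank-one term of the covariance curve. As by-products, we extend the first theorem to all initial distributions with finite second moment, and we obtain explicit conditions under which the conclusion of the second holds.
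\end{abstract}

\section{Introduction}

This work simplifies the identifiability theory of linear stochastic differential equations (SDEs) that are observed only through their temporal marginals. Such data arise when a population can be sampled repeatedly but its members cannot be followed, as in single-cell sequencing. One then has to ask whether two different SDEs could have produced the same snapshots.

\citet{guan2026a} answered this question for linear drift and additive noise. Their main theorem states that, for an initial distribution with a moment generating function, all parameters are identifiable if and only if its cumulants of order other than two share no continuous linear symmetry. A companion theorem states that almost all parameters are identifiable even when such a symmetry is present. The first proof matches an infinite system of cumulant tensors. The second shows that a determinant of size $d(d+1)/2$ is a nonzero analytic function of the parameters, using the theory of Chebyshev systems.

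\subsection{Our Contributions}

We prove both theorems at full strength, starting from the closed form solution of the SDE. No result of \citet{guan2026a} is assumed.

\begin{enumerate}
\item We derive the identifiability criterion from a factorization of the characteristic function (Lemma~\ref{lem:factor}).
\begin{enumerate}
\item One factor is transported by the drift and ignores the noise, while the other records the second moment. Each direction of the criterion then takes one paragraph (Theorem~\ref{thm:main}).
\item The argument needs only a finite second moment. Cumulants and the moment generating function are used once, to translate the original definition of the symmetry.
\end{enumerate}
\item We prove generic identifiability by a different and more direct method (Theorem~\ref{thm:generic}).
\begin{enumerate}
\item The covariance curve is generically a sum of exponentials. For each eigenvalue $\lambda$ of the drift, the coefficient of $e^{2\lambda t}$ has rank one and reveals the eigenvector.
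\item This gives two checkable conditions for identifiability. They also hold generically in sparse models (Remark~\ref{rem:sparse}).
\end{enumerate}
\end{enumerate}

\section{Background and Related Work}

We begin with the model and the standard formulas that we need. We then recall the symmetry condition and describe the earlier work on which we draw.

\subsection{Linear Additive Noise SDEs}
\label{sec:model}

Let $A\in\R^{d\times d}$ and $G\in\R^{d\times m}$, and consider
\begin{equation}
\dd X_t = AX_t\,\dd t+G\,\dd W_t,\qquad X_0\sim p_0,
\label{eq:sde}
\end{equation}
where $W$ is an $m$-dimensional Brownian motion independent of $X_0$. Throughout, $p_0$ is fixed and has finite second moment $\Sigma=\E[X_0X_0^\top]$. With $H=GG^\top$, the solution is \citep[Section~4.3]{sarkka2019}
\begin{equation}
X_t=e^{tA}X_0+Z_t,\qquad
Z_t\sim\mathcal N\Big(0,\int_0^t e^{sA}He^{sA^\top}\dd s\Big)
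\ \text{ independent of } X_0 .
\label{eq:solution}
\end{equation}
Let $M_t$ be either the second moment $\Sigma_t=\E[X_tX_t^\top]$ or the covariance $C_t=\mathrm{Cov}(X_t)$. Then $M_t=e^{tA}M_0e^{tA^\top}+\mathrm{Cov}(Z_t)$, and differentiation gives the Lyapunov equation
\begin{equation}
\dot M_t=AM_t+M_tA^\top+H=e^{tA}\dot M_0\,e^{tA^\top}.
\label{eq:lyapunov}
\end{equation}

The parameter set is $\Theta=\{(A,H):A\in\R^{d\times d},\ H\succeq0\}$. We call two pairs in $\Theta$ \emph{equivalent} if they give $X_t$ the same law for every $t\ge0$. A pair is \emph{identifiable} if it is equivalent to no other pair. Note that $H$ may have full rank, as it does in the proof of \citet{guan2026a}. In other words, $m$ is either unrestricted or at least $d$. Appendix~\ref{app:rank} shows that their criterion has to be read this way.

\subsection{Identifiability of SDE Parameters}

Suppose that $p_0$ has a moment generating function, by which we mean that $\E[e^{v^\top X_0}]$ is finite for all $v$ near $0$. Write $\kappa_n(v)$ for the $n$th cumulant of $v^\top X_0$.

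\begin{definition}[Weak auto-rotational invariance; \citealp{guan2026a}]
\label{def:ari}
$X_0$ is \emph{weakly auto-rotationally invariant} (weakly ARI) if some nonzero $B\in\R^{d\times d}$ satisfies
\begin{equation}
\kappa_n(e^{\theta B^\top}v)=\kappa_n(v)
\qquad\text{for all } n\ne2,\ v\in\R^d,\ \theta\in\R .
\label{eq:ari}
\end{equation}
\end{definition}

The two theorems that we reprove appear in Section~3.2 of \citet{guan2026a}, and we know of no other proofs of them. Subsequent work has turned to different models. \citet{guan2026b} treat gradient drift with isotropic noise, and \citet{nguyen2026} treat nonlinear drift with known noise. \citet{yu2026} fix a sufficiently smooth, uniformly elliptic SDE and show that a comeager set of initial densities identifies it.

Our tools have classical sources. Dividing a characteristic function by a Gaussian one underlies the Gram--Charlier expansion \citep{mccullagh1987}, and Lemma~\ref{lem:factor}a is a form of Mehler's formula \citep[see][]{janson1997}. \citet{zeng2016} use the analyticity of characteristic functions along lines to study snapshots of noiseless linear systems. Requiring that every eigenmode be excited is familiar from identification based on trajectories \citep{stanhope2014,wang2023}. The ideas that we keep from \citet{guan2026a} are listed after each proof.

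\section{Identification of Linear SDEs from Temporal Marginals}

In this section, we split each marginal into two factors. The symmetries of the first decide whether identifiability can fail at all. We then show that second order information alone almost always identifies the parameters.

\subsection{Separating the Drift from the Noise}

We normalize the characteristic function of the initial distribution by setting
\[
\psi(v)=\E\big[e^{\ii v^\top X_0}\big]\,e^{\frac12v^\top\Sigma v},\qquad v\in\R^d .
\]
This function is continuously differentiable, since $X_0$ is integrable. Intuitively, $\psi$ is the part of the distribution that Gaussian noise cannot alter: adding an independent centered Gaussian to $X_0$ changes its two factors by reciprocal amounts.

\begin{lemma}[Factorization of the marginals]
\label{lem:factor}
\leavevmode
\begin{enumerate}[label=\alph*.]
\item For every $(A,H)\in\Theta$, $t\ge0$ and $v\in\R^d$,
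\begin{equation}
\E\big[e^{\ii v^\top X_t}\big]=\psi(e^{tA^\top}v)\,e^{-\frac12v^\top\Sigma_tv}.
\label{eq:factor}
\end{equation}
\item If $p_0$ has a moment generating function, then a matrix $B$ satisfies \eqref{eq:ari} if and only if
\begin{equation}
\psi(e^{\theta B^\top}v)=\psi(v)\qquad\text{for all } v\in\R^d,\ \theta\in\R .
\label{eq:symmetry}
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
For the first claim, put $w=e^{tA^\top}v$. By \eqref{eq:solution}, $v^\top X_t$ is the sum of $w^\top X_0$ and an independent centered Gaussian, whose variance must therefore be $v^\top\Sigma_tv-w^\top\Sigma w$. Multiplying the two characteristic functions gives \eqref{eq:factor}.

For the second claim, the moment assumption makes $s\mapsto\E[e^{\ii s v^\top X_0}]$ holomorphic in a strip around the real axis. Hence $s\mapsto\psi(sv)$ is analytic on $\R$, and near $s=0$,
\[
\log\psi(sv)=\tfrac12\kappa_1(v)^2s^2+\sum_{n\ge1,\ n\ne2}\kappa_n(v)\frac{(\ii s)^n}{n!}.
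\]
Thus $\kappa_n(w)=\kappa_n(v)$ for all $n\ne2$ if and only if $\psi(sw)=\psi(sv)$ for all $s\in\R$. Now take $w=e^{\theta B^\top}v$.
\end{proof}

\subsection{Identifiability from the Initial Distribution}

We can now prove the main theorem. Its last sentence is the statement of \citet{guan2026a}.

\begin{theorem}[Identifiability criterion]
\label{thm:main}
Let $p_0$ have finite second moment. Then $\Theta$ contains two distinct equivalent pairs if and only if \eqref{eq:symmetry} holds for some $B\ne0$. In particular, when $p_0$ has a moment generating function, every pair in $\Theta$ is identifiable if and only if $X_0$ is not weakly ARI.
\end{theorem}

\begin{proof}
First, let $(A,H)\ne(\tilde A,\tilde H)$ be equivalent, so that they share the second moments $\Sigma_t$. The matrix $B=A-\tilde A$ is nonzero, since otherwise \eqref{eq:lyapunov} would give $H=\tilde H$. Cancelling the common Gaussian factor in \eqref{eq:factor} leaves $\psi(e^{tA^\top}v)=\psi(e^{t\tilde A^\top}v)$. Differentiating at $t=0$ gives
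\[
\nabla\psi(v)\cdot B^\top v=0\qquad\text{for all } v\in\R^d .
\]
So $\psi$ is constant along the solutions of $\dot v=B^\top v$, which is \eqref{eq:symmetry}.

Conversely, let \eqref{eq:symmetry} hold with $B\ne0$. If $\Sigma u=0$ for some $u\ne0$, then $u^\top X_0=0$ almost surely, and the pairs $(0,0)$ and $(uu^\top,0)$ both give $X_t=X_0$. Otherwise $\Sigma\succ0$, and we set
\[
A_\varepsilon=\varepsilon B-I,\qquad
H_\varepsilon=-A_\varepsilon\Sigma-\Sigma A_\varepsilon^\top .
\]
Since $H_0=2\Sigma\succ0$, these distinct pairs lie in $\Theta$ for all small $\varepsilon$. For each of them, the solution of \eqref{eq:lyapunov} starting at $\Sigma$ is the constant $\Sigma_t=\Sigma$. Hence \eqref{eq:factor} and \eqref{eq:symmetry} give
\[
\E\big[e^{\ii v^\top X_t}\big]
=\psi(e^{\varepsilon tB^\top}e^{-t}v)\,e^{-\frac12v^\top\Sigma v}
=\psi(e^{-t}v)\,e^{-\frac12v^\top\Sigma v}.
\]
The right side does not depend on $\varepsilon$, so the pairs are equivalent.

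The last sentence of the theorem follows from Lemma~\ref{lem:factor}b.
\end{proof}

Two ideas in this proof come from \citet{guan2026a}: differentiating at $t=0$ to exhibit the drift difference as a symmetry, and perturbing an isotropic contraction while holding the second moment fixed. They apply these ideas to the cumulant tensors order by order, and then pass from equal cumulants to equal laws. Here the first step is a single application of the chain rule, and the second yields the common law in closed form. In the degenerate case, switching off the noise removes the need to confine a noisy process to a hyperplane.

\subsection{Generic Identifiability from the Covariance Curve}

We next show that ambiguous parameters are rare. The idea is that the covariance curve evolves at the rates $\lambda_j+\lambda_k$ formed from the eigenvalues of $A$, and that the rate $2\lambda_i$ typically involves just one eigenvector. Eigenvectors below may be complex, and $\top$ always denotes the transpose without conjugation.

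\begin{theorem}[Generic identifiability]
\label{thm:generic}
Let $(A,H)\in\Theta$, and let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $A$, with multiplicity. Suppose that
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\lambda_j+\lambda_k\ne2\lambda_i$ unless $j=k=i$, and
\item $\ell^\top(2\lambda C_0+H)\ell\ne0$ whenever $\ell^\top A=\lambda\ell^\top$ with $\ell\in\C^d\setminus\{0\}$.
\end{enumerate}
Then no other pair in $\Theta$ has the same covariance curve $(C_t:t\ge0)$. Moreover, for every $C_0$ and every $m\ge1$, the pair $(A,GG^\top)$ satisfies \textup{(i)} and \textup{(ii)} for Lebesgue-almost every $(A,G)\in\R^{d\times d}\times\R^{d\times m}$.
\end{theorem}

\begin{proof}
Taking $j=k$ in (i) shows that the eigenvalues are distinct. Let $r_1,\dots,r_d$ be corresponding eigenvectors, and let $\ell_1,\dots,\ell_d$ be the dual basis of left eigenvectors. Substituting $e^{tA}=\sum_je^{\lambda_jt}r_j\ell_j^\top$ into \eqref{eq:lyapunov} gives
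\[
\dot C_t=\sum_{j,k}s_{jk}\,e^{(\lambda_j+\lambda_k)t}\,r_jr_k^\top,
\qquad s_{jk}=\ell_j^\top\dot C_0\,\ell_k,
\]
where $s_{ii}=\ell_i^\top(2\lambda_iC_0+H)\ell_i\ne0$ by (ii).

Suppose that $(\tilde A,\tilde H)$ has the same covariance curve, and put $B=A-\tilde A$. Subtracting the two Lyapunov equations and differentiating gives $B\dot C_t+\dot C_tB^\top=0$. Exponentials with distinct rates are linearly independent, so the coefficient of $e^{2\lambda_it}$ in this identity vanishes. By (i), this means that
\[
(Br_i)\,r_i^\top+r_i\,(Br_i)^\top=0 .
\]
Thus the product of linear forms $(v^\top Br_i)(v^\top r_i)$ vanishes identically in $v$. The second form is nonzero, so $Br_i=0$. As this holds for every $i$, we have $\tilde A=A$, and then $\tilde H=H$ by \eqref{eq:lyapunov}.

It remains to check genericity, for which we recall that a nonzero polynomial vanishes only on a null set. The product of $\lambda_j+\lambda_k-2\lambda_i$ over all triples other than $j=k=i$ is symmetric in the eigenvalues, so it is a polynomial in the entries of $A$. It is nonzero at $\diag(2,4,\dots,2^d)$, so (i) holds for almost every $A$. Fix such an $A$. Each $s_{ii}$ is a nonconstant polynomial in $G$, as one sees by varying a single entry of $G$ in a row where $\ell_i$ is nonzero. So (ii) holds for almost every $G$. The set of $(A,G)$ satisfying both conditions is open, because simple eigenvalues and their eigenvectors vary continuously, and it has full measure by Fubini's theorem.
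\end{proof}

Subtracting the Lyapunov equations and testing a diagonal matrix with powers of two are both taken from \citet{guan2026a}. They go on to prove that the increments of $C_t$ generically span all symmetric matrices, and it is this stronger claim that calls for the determinant and the Chebyshev system. The $d$ rank-one matrices $r_ir_i^\top$ are already enough. For instance, if $d\ge2$ and $A$, $H$, $C_0$ are diagonal, then the increments never span, although (i) and (ii) typically hold.

Condition (ii) also accounts for the three standard examples of non-identifiability reviewed in their appendix. At equilibrium, $\dot C_0=0$, so every $s_{ii}$ vanishes. For a planar rotation with isotropic $C_0$ and $H$, the left eigenvector $\ell=(1,\ii)^\top$ has $\ell^\top\ell=0$. For a process confined to a proper invariant subspace, some left eigenvector annihilates both $C_0$ and $H$.

\begin{remark}[Application to sparse models]
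\label{rem:sparse}
Suppose that prescribed off-diagonal entries of $A$ and prescribed entries of $G$ are set to zero, leaving a free entry in each row of $G$. The genericity argument uses only one diagonal drift and one entry per row of $G$, so it applies unchanged to the free entries. Hence almost every model with a given causal graph, self-regulation at each node, and diagonal noise is identifiable within all of $\Theta$.
\end{remark}

\section{Discussion}

The identifiability theory of linear additive noise SDEs rests on two short computations. After Gaussian normalization, the characteristic function evolves as if there were no noise, so two drifts can be confused only if their difference generates a symmetry of $\psi$. The covariance curve, in turn, generically displays each eigenvector of the drift in a separate term. Both arguments remain valid if the marginals are observed only on an interval $[0,T]$ with $T>0$.

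\subsection{Limitations and Future Work}

First, the definition of $\psi$ requires a finite second moment, and we have not determined the right criterion for heavier tails. Second, conditions (i) and (ii) are sufficient for the identifiability of a given pair, but they do not characterize it. Finally, like the original theorems, ours assume exact marginals on a continuum of times. The gaps $|\lambda_j+\lambda_k-2\lambda_i|$ and the sizes of the terms $s_{ii}r_ir_i^\top$ are natural quantities with which to seek stability estimates for sampled data.

\appendix

\section{The Role of the Noise Dimension}
\label{app:rank}

This appendix is not used in the proofs above. If $X_0$ is not weakly ARI, then Theorem~\ref{thm:main} gives identifiability for every $m$, since restricting $m$ only removes competing pairs. The following example shows that the converse can fail when both SDEs must use a fixed $m<d$. This explains the convention in Section~\ref{sec:model}.

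\begin{example}[A symmetry that one noise source cannot exploit]
Let $\xi,\eta$ be independent uniform signs. Given these signs, let $X_0\in\R^3$ be a centered Gaussian with the positive definite covariance
\[
\begin{bmatrix}1&\xi/2&\eta/2\\ \xi/2&1&0\\ \eta/2&0&1\end{bmatrix}.
\]
Then $\Sigma=I$ and $\psi(v)=\cosh a\,\cosh b$, where $a=v_1v_2/2$ and $b=v_1v_3/2$. The matrix $D=\diag(1,-1,-1)$ satisfies \eqref{eq:symmetry}, so $X_0$ is weakly ARI.

Now let $B$ be any solution of \eqref{eq:symmetry}, and let dots denote derivatives along $\dot v=B^\top v$. Then $\dot a$ and $\dot b$ are quadratic forms in $v$ with $\dot a\tanh a+\dot b\tanh b=0$. The terms of degree $4$ and $8$ in $v$ give $a\dot a+b\dot b=0$ and $a^3\dot a+b^3\dot b=0$. Since $ab(b^2-a^2)$ is a nonzero polynomial, $\dot a=\dot b=0$, that is, $\dot v_1v_j=-v_1\dot v_j$ for $j=2,3$. Hence $\dot v_1=cv_1$ and $\dot v_j=-cv_j$ for some constant $c$, so $B=cD$.

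By the proof of Theorem~\ref{thm:main}, two distinct equivalent pairs must therefore have $A-\tilde A=cD$ with $c\ne0$. Equation \eqref{eq:lyapunov} at $t=0$ then gives $H-\tilde H=-2cD$, which has rank three. This is impossible when $m=1$, because $H$ and $\tilde H$ then have rank at most one.
\end{example}

\end{document}
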